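# Threshold Diffusion in Evolving Networks with Limited Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Most guarantees for influence maximization rest on the submodularity of the spread. For the Linear Threshold model on an evolving graph, Gayraud, Pitoura and Tsaparas proved submodularity when nodes never forget a contact, and showed that it fails when they remember only the current snapshot. We extend their theorem to nodes that remember the last $w$ of $n$ snapshots. On $N$ nodes, with initiators activated at time 0, the spread is always within a factor $\min\{\rho_w(n),4N^{1/3}\}$ of a monotone submodular function. Here $\rho_w(n)=1$ for $n\le w$, and $\rho_w(n)=\rho_w(n-1)+\rho_w(n-w)$ otherwise. Over directed graphs, the first bound is best possible for every $n$ and $w$, and the second is tight up to a constant for long sequences. We give randomized polynomial-time algorithms with approximation ratios $(1-1/e-\varepsilon)/\rho_w(n)$ and $1/(2N^{1/3})$. For all fixed $n>w$, the ratio $1/\rho_w(n)+\varepsilon$ is NP-hard on directed graphs.

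**Keywords:** Diffusion Maximization; Evolving Networks; Approximate Submodularity

## 1. INTRODUCTION

People often adopt a product or an opinion once enough of their contacts have done so. The Linear Threshold (LT) model of Kempe et al. [10] formalizes this behavior. Its expected spread is monotone and submodular, so a greedy choice of initiators achieves nearly a $1-1/e$ fraction of the optimum.

When contacts change over time, it matters how long a person remembers them. Gayraud, Pitoura and Tsaparas [7] examined the two extremes. In their *persistent* model nothing is forgotten, and their Theorem 2 states that the spread is monotone and submodular. In their *transient* model only the current snapshot counts, and a four-node example violates submodularity. This leaves open how large the violation can be, and whether any approximation guarantee survives.

We answer both questions for every memory length $w$. For $n$ snapshots and $N$ nodes, our contributions are the following:

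- We prove that the spread is within a factor $\rho_w(n)$ of a monotone submodular function (Theorem 1). This factor is $2^{n-1}$ for $w=1$ and the $n$-th Fibonacci number for $w=2$. For $w\ge n$ it is 1, which is the theorem of [7].

- We prove that the factor never exceeds $4N^{1/3}$, however long the sequence is (Theorem 2). Here the initiators are activated at time 0, which is always optimal. On directed graphs, the first bound is exact, and the second is tight up to a constant for long sequences (Theorem 3).

- We give a randomized algorithm that attains both ratios $(1-1/e-\varepsilon)/\rho_w(n)$ and $1/(2N^{1/3})$. It attains a constant ratio whenever the optimum is a constant fraction of the network (Theorem 5). Its main subroutine uses no timing information (Theorem 4).

- We show that, for all fixed $n>w$, the ratio $1/\rho_w(n)+\varepsilon$ is NP-hard on directed graphs (Theorem 6). This determines the approximability for each such pair up to the factor $1-1/e$.

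Section 2 discusses earlier work, and Sections 3 and 4 define the model and the problem. Section 5 contains the structural results, and Section 6 the algorithms and the hardness result. Section 7 lists what remains open.

## 2. RELATED WORK

**Evolving networks:** The closest work is [7], whose two threshold models are the endpoints of our family. Submodularity is also known for models with random meetings and deadlines [3], and with time-decaying influence [17]. Erkol et al. [5] observe experimentally that SIR spread on temporal networks is nearly submodular along greedy solutions. The survey [20] lists the transient threshold model as non-submodular, and we know of no earlier approximation guarantee for it.

**Threshold models:** On static graphs, local submodularity implies global submodularity [15], and Chen [2] recently proved the analogue for all higher orders. Our local rules are not submodular, so these theorems do not apply. Non-submodular rules can make the problem hard to approximate within $N^{1-\varepsilon}$ [10, 18]. For nearly submodular rules, Li et al. [12] give a ratio that decays exponentially in the number of non-submodular nodes. The static LT model is APX-hard even on acyclic graphs [13].

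**Techniques:** Optimizing a submodular bound on the objective is the sandwich method of Lu et al. [14]. Lemma 1 adapts the antisense coupling of Mossel and Roch [15]. Lemma 2 combines the simple-path view of LT [10, 8] with edge-by-edge pinning in the style of Weitz [19]. Theorems 2 and 4 use *stable lotteries* from committee selection. The minimax and multiplicative-weights arguments for such lotteries come from Cheng et al. [4] and Jiang et al. [9]; our contribution is their link to diffusion. The maximum over disjoint rows in Theorem 3 is a standard example of a subadditive function that is far from submodular (see [1]). The random partitions in Theorem 6 follow Feige [6].

## 3. PRELIMINARIES

**Evolving graphs:** An evolving graph is a sequence of loopless directed graphs $G^t=(V,E^t)$, $t=1,\dots,n$, with $N=|V|\ge2$. Undirected graphs are a special case. As in [7], each edge of the union graph $G_U=(V,\bigcup_tE^t)$ has a fixed weight $b_{uv}\ge0$, and $\sum_ub_{uv}\le1$ for every $v$. Non-edges have weight 0.

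**Diffusion with memory:** Each node $v$ has an independent threshold $\theta_v$, uniform on $(0,1]$, and an activation time $\tau_v\in\{0,\dots,n,\infty\}$. Following the lock-step convention of [7], we say that $v$ *meets* $u$ at step $s$ if $(u,v)\in E^s$ and $\tau_u<s$. For a memory length $w\ge1$, let $W_v^t(\tau)$ be the total weight $b_{uv}$ of the distinct nodes $u$ that $v$ meets at steps in $(t-w,t]$. Put

$$F_v^t(\tau)=\max_{1\le s\le t}W_v^s(\tau),\qquad F_v^0=0 .$$

Node $v$ is active by time $t$ if and only if it has been made an initiator by then, or $\theta_v\le F_v^t(\tau)$. This defines the process recursively, since $F_v^t$ depends only on activations before time $t$. The case $w=1$ is the transient model of [7]. The case $w\ge n$, also written $w=\infty$, is the persistent model.

**Basic properties:** The following are immediate from the definition.

- (P1) $F_v^t$ does not decrease when activations become earlier or $w$ grows.
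- (P2) $F_v^t(\min(\tau,\tau'))\le F_v^t(\tau)+F_v^t(\tau')$, where the minimum is coordinatewise.
- (P3) Changing $\tau_u$ alone changes $F_v^t$ by at most $b_{uv}$.

Fix the thresholds. By (P1) and induction on $t$, adding initiators, activating them earlier, or increasing $w$ never delays an activation. We refer to this as *monotonicity*.

Let $\tau^{-v}$ be the activation times when $v$ is forbidden to activate. This process does not depend on $\theta_v$, and it agrees with the true process until $v$ activates. Hence, if $v$ has not been made an initiator by time $t$,

$$v\text{ is active by time }t\iff\theta_v\le F_v^t(\tau^{-v}).\tag{1}$$

## 4. PROBLEM DEFINITION

For a set $\mathcal I$ of initiators with prescribed activation times, the *spread* $\sigma_w(\mathcal I)$ is the expected number of nodes active by time $n$. By monotonicity, time 0 is the best time for every initiator. For $S\subseteq V$, we write $\sigma_w(S)$ for the spread when $S$ is activated at time 0.

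**PROBLEM 1.** *Given the weighted sequence, $w$, and $1\le k\le N$, find a set $S$ of $k$ nodes that maximizes $\sigma_w(S)$.*

We denote the maximum by $\mathrm{OPT}$. The *distance from submodularity* of $\sigma_w$ is the least $\alpha$ for which some monotone submodular function $g$ satisfies $\sigma_w(S)\le g(S)\le\alpha\,\sigma_w(S)$ for all $S\subseteq V$.

Theorem 2 of [7] states that $\sigma_\infty$ is monotone and submodular. We recall the reason. Let each $v$ choose at most one in-neighbor, taking $u$ with probability $b_{uv}$, and let $v$ activate when it first meets its choice. In this process and in the persistent model, given the past, inactive nodes activate independently with probability $(W_v^t-W_v^{t-1})/(1-W_v^{t-1})$, where $W_v^0=0$. So the two processes have the same law. For fixed choices, the active set is the union of the sets reached by the individual initiators, and its size is monotone and submodular.

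## 5. DISTANCE FROM SUBMODULARITY

### 5.1 Dependence on the Number of Snapshots

Let $\rho_w(t)=1$ for $0\le t\le w$, and $\rho_w(t)=\rho_w(t-1)+\rho_w(t-w)$ for $t>w$. This sequence is nondecreasing. For $t\ge1$, let $J(t)$ be the set of positive integers among $t,t-w,t-2w,\dots$. Unrolling the recurrence gives

$$\rho_w(t)=\sum_{s\in J(t)}\rho_w(s-1).\tag{2}$$

**THEOREM 1.** *For every evolving graph, memory length $w$ and initiator set $\mathcal I$,*

$$\sigma_w(\mathcal I)\le\sigma_\infty(\mathcal I)\le\rho_w(n)\,\sigma_w(\mathcal I).$$

*In particular, the distance of $\sigma_w$ from submodularity is at most $\rho_w(n)$.*

PROOF. The first inequality is monotonicity. Let $a_v^w(t)$ be the probability that $v$ is active by time $t$. We prove $a_v^\infty(t)\le\rho_w(t)a_v^w(t)$ by induction on $t$, for all instances at once. This is clear if $t=0$, or if $v$ has been made an initiator by time $t$.

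Otherwise, let $\bar a$ denote the same probabilities in the instance with $v$ deleted. For each edge $(u,v)$ that appears by step $t$, let $\ell_u\le t$ be the last such appearance. Group these nodes into the sets $U_s=\{u:s-w<\ell_u\le s\}$, $s\in J(t)$.

Node $v$ meets $u$ by step $t$ exactly when $u$ is active by time $\ell_u-1$, and in that case it meets $u$ at step $\ell_u$. So (1) gives

$$a_v^\infty(t)=\sum_{s\in J(t)}\sum_{u\in U_s}b_{uv}\,\bar a_u^\infty(\ell_u-1).$$

With memory $w$, it gives, for each $s\in J(t)$,

$$a_v^w(t)\ge\mathbb E\,W_v^s(\tau^{-v})\ge\sum_{u\in U_s}b_{uv}\,\bar a_u^w(\ell_u-1).$$

By induction, $\bar a_u^\infty(\ell_u-1)\le\rho_w(s-1)\,\bar a_u^w(\ell_u-1)$ for $u\in U_s$. Therefore $a_v^\infty(t)\le\sum_{s\in J(t)}\rho_w(s-1)\,a_v^w(t)$, and (2) completes the induction. Summing over $v$ at $t=n$ proves the theorem. □

### 5.2 Dependence on the Number of Nodes

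For fixed $w$, the factor $\rho_w(n)$ grows exponentially with $n$. For long sequences we need a different submodular function, which we obtain from two lemmas. In this subsection we write $\sigma$ for $\sigma_w$.

**LEMMA 1.** *For all $S,T\subseteq V$, we have $\sigma(S\cup T)\le\sigma(S)+\sigma(T)$.*

PROOF. By monotonicity, we may assume that $S$ and $T$ are disjoint. Color $S$ red and $T$ blue at time 0. Every other node will receive at most one color. Let $r_v^t$ and $c_v^t$ be the values of $F_v^t$ computed from the red nodes alone and from the blue nodes alone, respectively. Both are nondecreasing in $t$. Consider two rules for an uncolored node $v$ at step $t$.

- *Rule A:* $v$ turns red if $\theta_v\le r_v^t$. Otherwise it turns blue if $1-\theta_v\le c_v^t$.
- *Rule B:* $v$ turns red if $\theta_v\le r_v^t+c_v^{t-1}$. Otherwise it turns blue if $\theta_v\le r_v^t+c_v^t$.

We claim that the two rules give processes with the same law. A history through step $t-1$ determines all $r_v^s,c_v^s$ with $s\le t$, and amounts to a separate constraint on each threshold. Given the history, the thresholds of the uncolored nodes are therefore independent. They are uniform on $(r_v^{t-1},1-c_v^{t-1})$ under Rule A, and on $(r_v^{t-1}+c_v^{t-1},1]$ under Rule B. These intervals have the same length $\ell$. Under either rule, $v$ turns red with probability $\min\{1,(r_v^t-r_v^{t-1})/\ell\}$, and receives some color with probability $\min\{1,(r_v^t-r_v^{t-1}+c_v^t-c_v^{t-1})/\ell\}$. The claim follows.

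Under Rule A, (P1) and induction show that at every time the red nodes are active in the diffusion from $S$ with thresholds $\theta_v$. Likewise, the blue nodes are active in the diffusion from $T$ with thresholds $1-\theta_v$. So the expected number of colored nodes is at most $\sigma(S)+\sigma(T)$.

Under Rule B, (P1), (P2) and induction show that at every time the nodes active in the diffusion from $S\cup T$ with thresholds $\theta_v$ are colored. So the same expectation is at least $\sigma(S\cup T)$. □

The second lemma bounds marginal gains using the union graph alone. The *backward walk* starts at a uniformly random node. From $v$ it moves to $u$ with probability $b_{uv}$, and it stops with the remaining probability. It also stops instead of revisiting a node. We say that $S$ *beats* $Z$ if $S$ contains a node of the walk that lies strictly before the first visit to $Z$. If the walk misses $Z$, any of its nodes qualifies.

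**LEMMA 2.** *For all $S,Z\subseteq V$, we have $\sigma(S\cup Z)-\sigma(Z)\le N\Pr[S\text{ beats }Z]$.*

PROOF. We generalize the process by *pinning* a set $P$ of nodes. Each edge $(u,v)$ with $u\in P$ and $v\notin P$ carries its own fixed signal, either 0 or $\infty$, which $v$ uses in place of $\tau_u$. Monotonicity, (P3) and (1) remain valid. For $v,x\notin P$, let $p_P(v,x)$ be the sum, over all simple paths from $v$ to $x$ in $G_U-P$, of the product of the edge weights. In particular, $p_P(x,x)=1$.

*Claim.* Whatever the other signals are, switching the signal of $(u,v)$ from $\infty$ to 0 raises the probability that $x\notin P$ ends up active by at most $b_{uv}\,p_P(v,x)$.

We use induction on $|V\setminus P|$. Fix all thresholds except $\theta_v$. Let $h(s)\in\{0,1\}$ indicate whether $x$ ends up active when $v$ is forced to have activation time $s$. The function $h$ is nonincreasing, and it does not depend on the signal of $(u,v)$.

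If $h$ is constant, the switch has no effect on $x$. Otherwise, there is a $t\le n$ such that $x$ ends up active exactly when $v$ is active by time $t$. The switch does not affect $\tau^{-v}$, so by (1) and (P3) it raises the probability of this event by at most $b_{uv}$. Averaging over the other thresholds, the increase is at most $b_{uv}\,\mathbb E[h(0)-h(\infty)]$.

If $v=x$, which includes the base case, we are done. Otherwise, $\mathbb E[h(0)-h(\infty)]$ is the effect of pinning $v$ as well and switching all its signals from $\infty$ to 0. Switch them one at a time. By induction, the effect is at most

$$\sum_{y\notin P\cup\{v\}}b_{vy}\,p_{P\cup\{v\}}(y,x)=p_P(v,x).$$

This proves the claim.

Now take $P=S\cup Z$ and $x\notin P$, and set all signals from $Z$ to 0. With the signals from $S\setminus Z$ at $\infty$, node $x$ is at most as likely to activate as in the diffusion from $Z$. With those signals at 0, we have the diffusion from $S\cup Z$. So adding $S$ to $Z$ raises the activation probability of $x$ by at most

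$$\sum_{u\in S\setminus Z}\ \sum_{v\notin P}b_{uv}\,p_P(v,x)=\Pr[S\text{ beats }Z\mid\text{the walk starts at }x].$$

The right side also bounds the increase for $x\in P$: it equals 1 on $S\setminus Z$, and there is no increase on $Z$. Summing over $x$ proves the lemma. □

We also need a symmetry property. Let $S_0,\dots,S_K$ be independent, identically distributed random sets, independent of the walk. At most one of them can beat the union of the others. Hence

$$\Pr[S_0\text{ beats }S_1\cup\dots\cup S_K]\le\frac1{K+1}.\tag{3}$$

**THEOREM 2.** *For every evolving graph on $N$ nodes and every $w$, the distance of $\sigma_w$ from submodularity is at most $4N^{1/3}$.*

PROOF. Fix $B>0$. Consider a zero-sum game in which one player chooses a distribution of sets $Z$ with $\mathbb E\,\sigma(Z)\le B$, and the other chooses a distribution $\mu$ of sets $S$. The second player receives $\Pr[S\text{ beats }Z]-\mathbb E\,\sigma(S)/B$. This payoff is bilinear, and both strategy sets are nonempty, compact and convex.

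Given $\mu$, let $\beta=\mathbb E\,\sigma(S)$. If $\beta=0$, then $S$ is empty and the payoff is 0. Otherwise, let $Z$ be the union of $K=\lfloor B/\beta\rfloor$ independent samples from $\mu$. This strategy is allowed by Lemma 1. By (3), the payoff is at most $1/(K+1)-\beta/B\le0$.

By the minimax theorem, one distribution of $Z$ keeps the payoff at most 0 against every $S$. For this distribution, define

$$g_1(S)=B\Pr[S\text{ beats }Z].$$

Then $g_1\le\sigma$. Once $Z$ and the walk are fixed, the event says that $S$ intersects a fixed set. So $g_1$ is monotone and submodular. By Lemma 2,

$$\sigma(S)\le\mathbb E\,\sigma(S\cup Z)\le B+\frac NB\,g_1(S).\tag{4}$$

Next, let $g_2(S)=\frac12\big(|S|+\max_{u\in S}\sigma(\{u\})\big)$, with $g_2(\emptyset)=0$. This function is also monotone, submodular and at most $\sigma$. By Lemma 1,

$$\sigma(S)\le|S|\max_{u\in S}\sigma(\{u\})\le g_2(S)^2 .$$

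If $\sigma(S)\le2B$, it follows that $\sigma(S)\le\sqrt{2B}\,g_2(S)$. If $\sigma(S)>2B$, then (4) gives $\sigma(S)\le(2N/B)\,g_1(S)$. For $B=(2N^2)^{1/3}$, both coefficients equal $(4N)^{1/3}$. Thus $g=(4N)^{1/3}(g_1+g_2)$ satisfies $\sigma\le g\le2(4N)^{1/3}\sigma\le4N^{1/3}\sigma$. □

In the language of [4, 9], each backward walk is a voter who ranks nodes in the order visited, and the spread is the cost of a committee.

### 5.3 Tightness

Fix $n$ and $w$, and write $\rho=\rho_w(n)$. A *test* on a finite set $C$ is a tuple $(C_1,\dots,C_\rho)$ of disjoint subsets of $C$. Given a list of tests, let $\Phi(S)$ be the average of $\max_i|S\cap C_i|$ over the list. The next lemma shows that $n$ snapshots suffice to simulate $\Phi$.

**LEMMA 3.** *Given a list of tests, an integer $k$ and $\eta>0$, one can construct an evolving graph with $n$ snapshots and $C\subseteq V$, and a number $\lambda>0$, such that*

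$$|\sigma_w(S)/\lambda-\Phi(S)|\le\eta\quad\text{for all }S\subseteq V\text{ with }|S|\le k.$$

*The union graph is acyclic, and each edge appears in one snapshot. For fixed $n$, the construction takes time polynomial in the input size, $k$ and $1/\eta$.*

PROOF. Form a labeled tree whose root has label $n$. A vertex with label $t\ge1$ has one child with label $s-1$ for each $s\in J(t)$. Vertices with label 0 are leaves. By (2), there are $\rho$ leaves. A vertex is determined by the set of labels on its path from the root, so there are at most $2^n$ vertices.

Let $H$ be a large integer, and take one copy of the tree for each of the $Q$ tests. Replace its leaves by the sets $C_1,\dots,C_\rho$, its root by $H^2$ new nodes, and every other vertex by $H$ new nodes.

Suppose that a child has label $s$ and its parent has label $t$. Add all edges from the child's group to the parent's group, in snapshot $s+1$ only. Give them weight $2^{s-t}/|C|$ if the child is a leaf, and $2^{s-t}/H$ otherwise. Siblings have distinct labels, so incoming weights sum to less than 1.

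For a tree vertex $\gamma$, let $X_\gamma$ be the final fraction of active nodes in its group. For a leaf, use $X_\gamma=|S\cap C_i|/|C|$ instead. A group with label $s$ has no activations after time $s$. The edges leaving different siblings appear at least $w$ steps apart, so no memory window contains two such snapshots. Thus every node $v$ in an internal group $\gamma$ with label $t$ has

$$F_v^n=q_\gamma:=\max_{\gamma'\text{ child of }\gamma}2^{\mathrm{label}(\gamma')-t}X_{\gamma'}.$$

The thresholds in the group are independent of $q_\gamma$, and the group contains at most $k$ initiators. The binomial variance bound gives $\mathbb E|X_\gamma-q_\gamma|\le H^{-1/2}+k/H$.

If $X_\gamma=q_\gamma$ held everywhere, the root would have value $2^{-n}\max_i|S\cap C_i|/|C|$. A maximum is 1-Lipschitz and all multipliers are at most 1, so the true value differs from this by at most $\sum_\gamma|X_\gamma-q_\gamma|$. At most $|C|+2^nQH$ nodes lie outside the root groups. With $\lambda=QH^2/(2^n|C|)$, we obtain

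$$|\sigma_w(S)/\lambda-\Phi(S)|\le2^n|C|\left(\frac{2^n}{\sqrt H}+\frac{2^n(k+1)}H+\frac{|C|}{H^2}\right).$$

A polynomially large $H$ makes this at most $\eta$. □

**THEOREM 3.** *(a) For all $n,w\ge1$ and $\varepsilon>0$, there is a directed instance with $n$ snapshots in which the distance of $\sigma_w$ from submodularity is at least $\rho_w(n)-\varepsilon$.*

*(b) For all integers $D,w\ge1$ and $n>(D-1)w$, there is a directed instance with $n$ snapshots and $N=D^3+D^2$ nodes in which the distance is at least $N^{1/3}/4$.*

PROOF. Let $C_1,\dots,C_r$ be disjoint sets of $m$ nodes each, which we call rows. Suppose that $\sigma_w\le g\le\alpha\sigma_w$, with $g$ monotone and submodular. Build a set $T$ by taking from each row in turn an element of largest marginal gain for $g$. Some row $C_i$ contributes a gain of at most $g(T)/r$. By monotonicity and submodularity,

$$\sigma_w(C_i)\le g(C_i)\le\Big(1+\frac mr\Big)g(T)\le\alpha\Big(1+\frac mr\Big)\sigma_w(T).\tag{5}$$

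For (a), apply Lemma 3 to a single test with $r=\rho$ rows, taking $k=m\rho$. Since $\Phi(C_i)=m$ and $\Phi(T)=1$, inequality (5) gives

$$\alpha\ge\frac{m-\eta}{(1+\eta)(1+m/\rho)}.$$

This tends to $\rho$ as $m\to\infty$ and $\eta\to0$.

For (b), take $r=m=D$ and add $D^3$ further nodes. Join every node of $C_i$ to all of them in snapshot $(i-1)w+1$, with weight $1/D^2$. Each window sees at most one row, so $\sigma_w(T)=2D$ and $\sigma_w(C_i)=D+D^2$. By (5), $\alpha\ge(D+1)/4\ge N^{1/3}/4$. □

Thus, in the worst case for given $n$ and $w$, no monotone submodular function approximates the spread better than the persistent model does.

## 6. DIFFUSION MAXIMIZATION

### 6.1 Algorithms

The game in Theorem 2 has exponentially many pure strategies. When the cost of a set is its size, it suffices to defend against single nodes, and a good distribution can be sampled efficiently.

**THEOREM 4.** *Given only the weighted union graph and an integer $K\ge1$, a randomized algorithm, polynomial in the input size and $K$, returns a set $Z$ of at most $K$ nodes with the following property. For every sequence with this union graph, every $w$ and every $S\subseteq V$,*

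$$\mathbb E\,\sigma_w(Z)\ge\sigma_w(S)-\frac{|S|\,N}K.$$

PROOF. Keep a counter $c_u$, initially 0, for each node. Run $M=K(K+1)(2K+1)\lceil\ln N\rceil$ rounds. In round $i$, form $Z_i$ from $K$ independent samples, choosing $u$ with probability proportional to $(1+1/K)^{c_u}$. Then draw a fresh backward walk, and increment $c_u$ for every $u$ such that $\{u\}$ beats $Z_i$. Return the set $Z_i$ of a uniformly random round.

By (3), each round multiplies $\sum_u(1+1/K)^{c_u}$ by at most $1+\frac1{K(K+1)}$ in conditional expectation. By Jensen's inequality, the final counters satisfy

$$\ln(1+1/K)\,\mathbb E\,c_u\le\ln N+\frac M{K(K+1)}\le\frac{2M}{K(2K+1)}.$$

Since $\ln(1+1/K)\ge2/(2K+1)$, we get $\mathbb E\,c_u\le M/K$.

The walk in round $i$ is independent of $Z_i$. So for the returned set and an independent walk, $\Pr[\{u\}\text{ beats }Z]=\mathbb E\,c_u/M\le1/K$. A union bound gives $\Pr[S\text{ beats }Z]\le|S|/K$. Lemma 2 and monotonicity complete the proof. □

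For example, $\lceil k/\varepsilon\rceil$ initiators chosen without seeing any snapshot achieve expected spread at least $\mathrm{OPT}-\varepsilon N$. This also applies to the persistent model, and bears on the question in [7] about selecting initiators with partial knowledge of the future.

**THEOREM 5.** *There is a randomized algorithm for Problem 1, polynomial in the input size and $1/\varepsilon$, that with probability at least $2/3$ returns $k$ nodes with spread at least*

$$\mathrm{OPT}\cdot\max\left\{\frac{1-1/e-\varepsilon}{\rho_w(n)},\ \frac{\mathrm{OPT}}{5N},\ \frac1{2N^{1/3}}\right\}.$$

PROOF. We build three kinds of candidates, padding each to size $k$.

First, run the greedy algorithm on $\sigma_\infty$ with sampled values. With probability at least $0.9$ it achieves ratio $1-1/e-\varepsilon/2$ for $\sigma_\infty$ [16, 10]. By Theorem 1, its ratio for $\sigma_w$ is at least $(1-1/e-\varepsilon/2)/\rho_w(n)$.

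Second, include every singleton. By Lemma 1, the best one has spread at least $\max\{k,\mathrm{OPT}/k\}$ after padding.

Third, for each $j=1,\dots,2N$, run the algorithm of Theorem 4 with $K=jk$, independently $1000N$ times. Split each output into $j$ parts of size at most $k$, and include all parts.

Consider $j=\lceil2N/\mathrm{OPT}\rceil$, and put $y=N/(j\,\mathrm{OPT})\in[1/3,1/2]$. Then $\mathbb E\,\sigma_w(Z)\ge(1-y)\mathrm{OPT}\ge1/2$. Since $\sigma_w(Z)\le N$, each run has $\sigma_w(Z)\ge0.99(1-y)\mathrm{OPT}$ with probability at least $1/(200N)$. Some run succeeds with probability at least $1-e^{-5}$. By Lemma 1, one of its parts has spread at least

$$0.99\,y(1-y)\,\mathrm{OPT}^2/N\ge0.22\,\mathrm{OPT}^2/N.$$

The geometric mean of $k$, $\mathrm{OPT}/k$ and $0.22\,\mathrm{OPT}^2/N$ exceeds $0.6\,\mathrm{OPT}/N^{1/3}$. So some candidate has at least this spread.

All candidates have spread in $[1,N]$. By Hoeffding's inequality, polynomially many simulations estimate all of them to relative error $\min\{\varepsilon/4,0.01\}$, with probability at least $0.9$. The candidate with the best estimate then satisfies all three bounds. □

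### 6.2 Hardness

We reduce from Smooth Label Cover. An instance is a biregular bipartite graph with sides $X$ and $Y$, together with a map $\pi_{xy}:[L]\to[R]$ on each edge. A labeling satisfies the edge $xy$ if $\pi_{xy}$ sends the label of $x$ to the label of $y$. The instance is *$\delta$-smooth* if, for every $x$ and all distinct $a,a'\in[L]$, at most a $\delta$ fraction of the neighbors $y$ of $x$ have $\pi_{xy}(a)=\pi_{xy}(a')$.

We use the following result of Khot [11]. For every $\delta>0$, there are constants $L,R$ for which it is NP-hard to distinguish satisfiable $\delta$-smooth instances from $\delta$-smooth instances in which no labeling satisfies more than a $\delta$ fraction of the edges.

**THEOREM 6.** *Fix $n>w\ge1$ and $\varepsilon>0$. It is NP-hard to approximate the optimum of Problem 1 with ratio $1/\rho_w(n)+\varepsilon$, even when the union graph is directed and acyclic and each edge appears in one snapshot.*

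PROOF. Let $\rho=\rho_w(n)$, $C=X\times[L]$ and $k=|X|$, and let $d$ be the degree of the vertices in $Y$. For each $y\in Y$ and each function $\varphi:[R]\to[\rho]$, create the test

$$C_i=\{(x,a):x\text{ is adjacent to }y,\ \varphi(\pi_{xy}(a))=i\},\qquad i\in[\rho].$$

There are $|Y|\rho^R$ tests. A satisfying labeling gives a set $S$ of $k$ pairs. In each test, the $d$ pairs at the neighbors of $y$ fall in the same part, so $\Phi(S)=d$.

Suppose instead that no labeling satisfies more than a $\delta$ fraction of the edges. Take $S\subseteq C$ with $|S|\le k$, and let $S_x=\{a:(x,a)\in S\}$. Define $z_{xy}\in\mathbb R^R$ by

$$z_{xy}(c)=|\{a\in S_x:\pi_{xy}(a)=c\}|,$$

and let $z_y$ be the average of $z_{xy}$ over the neighbors $x$ of $y$. By biregularity, $\mathbb E_y\|z_y\|_1=\mathbb E_x|S_x|\le1$.

For fixed $y$ and random $\varphi$, each of the $\rho$ quantities $|S\cap C_i|/d$ has mean $\|z_y\|_1/\rho$ and variance at most $\|z_y\|_2^2/\rho$. Their expected maximum exceeds the mean by at most the square root of the sum of the variances. Hence

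$$\Phi(S)/d\le1/\rho+\mathbb E_y\|z_y\|_2.$$

Call $x$ *light* if $|S_x|\le\delta^{-1/2}$, and *heavy* otherwise. Write $z_y=z_y'+z_y''$ for the contributions of the light and the heavy vertices.

For heavy $x$, smoothness gives

$$\mathbb E_{y\sim x}\|z_{xy}\|_2^2\le|S_x|+\delta|S_x|^2\le2\sqrt\delta\,|S_x|^2.$$

By the triangle and Jensen inequalities, $\mathbb E_y\|z_y''\|_2\le\sqrt2\,\delta^{1/4}$.

For the light part, label each $y$ by a largest coordinate of $z_y'$. Label each $x$ by a uniform element of $S_x$, or arbitrarily if $S_x$ is empty. The expected fraction of satisfied edges is at least $\sqrt\delta\,\mathbb E_y\|z_y'\|_\infty$. Therefore $\mathbb E_y\|z_y'\|_\infty\le\sqrt\delta$. Since $\|z_y'\|_2^2\le\|z_y'\|_1\|z_y'\|_\infty$, the Cauchy–Schwarz inequality gives $\mathbb E_y\|z_y'\|_2\le\delta^{1/4}$.

Thus $\Phi(S)\le d(1/\rho+3\delta^{1/4})$. Now apply Lemma 3, noting that $\Phi$ ignores nodes outside $C$. In the first case $\mathrm{OPT}\ge\lambda(d-\eta)$, and in the second $\mathrm{OPT}\le\lambda(d/\rho+3d\delta^{1/4}+\eta)$. For small enough constants $\delta$ and $\eta$, the ratio of these bounds is below $1/\rho+\varepsilon$. □

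Already at $n=w+1$ we have $\rho_w(n)=2$. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the $1-1/e$ guarantee is lost as soon as a single snapshot can be forgotten.

### 6.3 Summary of Results

Table 1 lists the worst-case bounds over directed instances with $n$ snapshots. In every row, the distance is also at most $4N^{1/3}$, and the ratio $1/(2N^{1/3})$ is also achievable.

**Table 1: The spread function for different memory lengths.**

| Memory | Distance from submodularity | Achievable ratio | NP-hard ratio (fixed $n>w$) |
|---|---|---|---|
| persistent, $w\ge n$ [7] | $1$ | $1-1/e-\varepsilon$ | not applicable |
| general $w<n$ | $\rho_w(n)$ | $(1-1/e-\varepsilon)/\rho_w(n)$ | $1/\rho_w(n)+\varepsilon$ |
| transient, $w=1$ | $2^{n-1}$ | $(1-1/e-\varepsilon)/2^{n-1}$ | $1/2^{n-1}+\varepsilon$ |

## 7. DISCUSSION AND CONCLUSIONS

The submodularity of persistent threshold diffusion is one end of a sharp bound that holds for every memory length. The loss caused by forgetting grows exponentially with the number of snapshots, but it never exceeds a constant times the cube root of the number of nodes.

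Three questions remain. For fixed $n>w$, the algorithm and the hardness result differ by the factor $1-1/e$. For long sequences, the exponent $1/3$ is optimal for the distance from submodularity, but we have not shown that it is optimal for polynomial-time algorithms. Finally, our upper bounds use monotonicity, so they do not cover the non-monotone cascade models of [7].
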